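# Staleness versus Synchronization: Minimax Rates for Pipelined Local Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Large models are often trained by several replicas, each split into a pipeline. Pipelining makes gradients stale, and infrequent synchronization hides the work of each replica from the others. This paper determines what these two effects cost the best possible algorithm when the sample losses are convex, Lipschitz and possibly smooth, and samples may be reused. The first contribution is the minimax rate for any number of replicas, $S$ stages, and $T\gtrsim\log\log H$ rounds of $H$ microbatches. It is tight up to universal constants for a proximal oracle. For a gradient oracle it is tight up to a squared logarithm, which appears in one regime only. At $S=1$ this closes, for reusable samples, the intermittent-communication gap of Woodworth et al. (2018): neither their lower bounds nor their upper bounds are tight. The second contribution is a new rate, $H^{-2/3}T^{-4/3}$, attained by fitting a small local sample almost exactly and matched by a new lower bound for all randomized algorithms. The third is an exchange rate between the two effects: for sufficiently smooth losses, pipeline depth $S$ costs as much as synchronization period $H=S^2$.

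## 1 Introduction

Distributed training gives up information in exchange for hardware utilization. A pipeline such as PipeDream (Narayanan et al., 2019) admits new microbatches before earlier gradients return. Local SGD lets replicas work for many steps without hearing from each other.

Ilin and Richtárik (2026) ask which sacrifice is more damaging. They compare nonconvex upper bounds for a randomized model of PipeDream and for Local SGD, and they observe experimentally that the winner depends on the objective. Such a comparison cannot separate the limits of a schedule from the weaknesses of the optimizer running on it. For that, one needs the minimax error of the schedule.

For convex sample losses, Woodworth et al. (2018) found this error for sequential, synchronous and delayed computation. They left a polynomial gap for intermittent communication and asked where in that gap the truth lies. We answer this question for algorithms that may reuse samples, in a model that also lets every replica be a pipeline.

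The contributions are as follows.

1. **Minimax rates.** Theorem 4.1 splits the optimal error into a statistical term, a pipeline term and a synchronization term, for both gradient and proximal oracles.
2. **A new regime.** With gradients, the synchronization term can be of order $H^{-2/3}T^{-4/3}$. Theorem 5.2 attains this rate and Theorem 6.1 shows that it is optimal.
3. **An exchange rate.** With $K$ microbatches per replica and sufficiently smooth losses, staleness and synchronization together cost order $(S^2+H)/K^2$ (Corollary 6.2).

### 1.1 Notation

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. Norms are Euclidean. Appendix A lists the main symbols.

## 2 Related Work

**Oracle complexity of parallel training.** The closest work is Woodworth et al. (2018), whose function class and oracles we use. Their lower bounds depend only on the size and depth of the schedule, and they give our statistical and pipeline terms. Table 1 compares their results with ours.

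Woodworth et al. (2021) treat arbitrary unbiased gradient oracles with variance $\sigma^2$. There, synchronization costs $\min\{LB^2/T^2,\ \sigma B/\sqrt{HT}\}$ up to logarithms. Their hard oracle does not come from smooth convex sample losses, and they point to such structure as a way around their bound. Dahan et al. (2026) obtain improved upper bounds in this direction. Novoselov et al. (2026) study oracle models, including sample reuse, under interpolation.

**Variance reduction.** The scaling $1/(HT^2)$ corresponds to the round complexity of accelerated distributed SVRG for finite sums (Lee et al., 2017). That paper also proves a lower bound for a restricted class of algorithms. Our first method adapts Katyusha (Allen-Zhu, 2018) and Varag (Lan et al., 2019) to obtain this scaling together with the optimal statistical and pipeline terms. Doubly logarithmic warm-up phases appear in Song et al. (2020) and Carmon et al. (2022).

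**Local proximal problems.** Wang et al. (2017) analyze minibatch proximal steps by algorithmic stability. Averages of Moreau envelopes have served as surrogate objectives before (Yu, 2013; Dinh et al., 2020). Asi et al. (2021) estimate proximal points by multilevel Monte Carlo. Our second method combines these ideas to avoid the accumulation of errors under acceleration (Devolder et al., 2014).

**Lower bounds.** Smoothed maxima of hidden linear functions are a standard tool (Nemirovski, 1994; Woodworth et al., 2018), and Woodworth and Srebro (2016) give sequential lower bounds for finite sums. Our construction must also withstand any number of replicas while keeping every sample loss convex, smooth and Lipschitz.

## 3 Background: What Does a Replica Know?

Consider
$$
F_\star=\min_{w\in W}F(w),\qquad F(w)=\mathbb E_z f(w;z),\qquad W=\{w\in\mathbb R^d:\|w\|\le B\}.
$$

**Assumption 3.1.** Every $f(\cdot;z)$ is convex, $G$-Lipschitz and $L$-smooth on $\mathbb R^d$. We allow $L=\infty$, in which case gradients mean subgradients.

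**Oracles.** The data are a hidden i.i.d. sequence $z_1,z_2,\dots$. A query names a point $w\in W$ and an index $i$. Indices may be repeated, as in the active queries of Woodworth et al. (2018). The *gradient oracle* returns $f(w;z_i)$ and $\nabla f(w;z_i)$. The *proximal oracle* also takes $\beta>0$ and additionally returns
$$\arg\min_{v\in\mathbb R^d}\Big\{f(v;z_i)+\tfrac\beta2\|v-w\|^2\Big\}.$$

**Schedule.** There are $R$ replicas and $T$ rounds. In each round, each replica makes $H$ queries. Its $h$-th query may depend on

- all answers from earlier rounds,
- its own answers to queries $1,\dots,h-S$ of this round, where $1\le S\le H$, and
- shared randomness and the problem parameters.

The output $\hat w\in W$ may depend on all answers. We write $\varepsilon_{\rm grad}$ and $\varepsilon_{\rm prox}$ for the minimax value of $\mathbb EF(\hat w)-F_\star$ under each oracle, taking the supremum over $d$.

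The case $S=1$ is the dependency pattern of Local SGD. The case $R=1$ is an $S$-stage pipeline, whose first stage receives the gradient of microbatch $h$ in time for microbatch $h+S$. In PipeDream, later stages receive their gradient blocks sooner. This does not help on losses that depend only on the first stage's weights, so our lower bounds cover PipeDream as well.

**From schedules to waves.** A *wave* is a set of at most $S$ queries that a replica chooses together. By alternating $S$ busy slots with $S$ idle slots, each replica can run
$$
J=\Big\lfloor\frac{H+S}{2S}\Big\rfloor
$$
sequential waves per round, and $H/3\le JS\le H$. Our algorithms use this pattern for all adaptive local work.

## 4 The Minimax Rates

Let $D=HT/S$, and define
$$
A_0=\frac{GB}{\sqrt H\,T},\qquad A_1=\frac{GB}{\sqrt{HT}},\qquad A_2=\frac{(LG^2B^4)^{1/3}}{H^{2/3}\,T^{4/3}},\qquad A_3=\frac{LB^2}{HT^2}.
$$
Note that $A_2^3=A_0^2A_3$. Put
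$$
\begin{aligned}
r_{\rm grad}&=\frac{GB}{\sqrt{RHT}}+\min\Big\{\frac{GB}{\sqrt D},\frac{LB^2}{D^2}\Big\}+\min\{A_1,A_2,A_3\},\\
r_{\rm prox}&=\frac{GB}{\sqrt{RHT}}+\min\Big\{\frac{GB}{D},\frac{LB^2}{D^2}\Big\}+\min\{A_0,A_3\}.
\end{aligned}
$$

**Theorem 4.1 (Minimax rates).** *Let Assumption 3.1 hold. For all $R,T\ge1$ and $1\le S\le H$,*
$$\varepsilon_{\rm grad}\gtrsim r_{\rm grad},\qquad \varepsilon_{\rm prox}\gtrsim r_{\rm prox}.$$
*If moreover*
$$T\ge 8\lceil\log_2\log_2(4H)\rceil,\tag{1}$$
*then*
$$\varepsilon_{\rm grad}\lesssim r_{\rm grad}\log^2(2HT),\qquad \varepsilon_{\rm prox}\lesssim r_{\rm prox}.$$
*The logarithmic factor can be dropped unless $A_2<\min\{A_1,A_3\}$.*

Appendix E assembles the proof from the results of Sections 5 and 6. The three summands are the costs of finite data, of pipelining and of synchronization. Only the first decreases with the number of replicas.

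**Table 1.** Rates for $S=1$, omitting logarithms and the statistical term. The first two rows are from Woodworth et al. (2018).

| | Gradient oracle | Proximal oracle |
|---|---|---|
| Earlier lower bound | $\min\{A_1,\frac{LB^2}{H^2T^2}\}$ | $\min\{\frac{GB}{HT},\frac{LB^2}{H^2T^2}\}$ |
| Earlier upper bound | $\min\{A_1,\frac{LB^2}{T^2},\frac{LB^2}{HT}\}$ | $\min\{A_1,\frac{GB}{T},\frac{LB^2}{T^2},\frac{LB^2}{HT}\}$ |
| Theorem 4.1 (tight) | $\min\{A_1,\ A_2+\frac{LB^2}{H^2T^2},\ A_3\}$ | $\min\{A_0,A_3\}$ |

For example, take $G=B=S=1$, $H=T=k$ and $L=R=k^2$. The earlier bounds place both minimax errors between $k^{-2}$ and $k^{-1}$. The true orders are $k^{-4/3}$, up to logarithms, with gradients and $k^{-3/2}$ with proximal steps.

## 5 Two Optimal Methods

Both methods use one accelerated step. Given points $y,v,a,v_0\in W$ and parameters $\alpha,p,\eta,\mu$, set
$$
\begin{aligned}
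x&=(1-\alpha-p)y+\alpha v+pa,\\
v^+&=\arg\min_{w\in W}\Big\{\langle g,w\rangle+\frac{\|w-v\|^2}{2\eta}+\frac\mu2\|w-v_0\|^2\Big\},\\
y^+&=x+\alpha(v^+-v),
\end{aligned}\tag{2}
$$
where $g$ estimates the gradient at $x$.

**Anchored Pipeline Descent (APD).** All replicas spend one round estimating the gradient at an anchor $a$. One replica then spends two rounds on variance-reduced steps.

> **Algorithm 1: One epoch of APD**
>
> 1. Input: $a,v\in W$, an estimate $\hat g$ of $\nabla F(a)$, a length $J$, and $q,\lambda>0$.
> 2. Let $S'=\min\{J,S\}$. Define $\alpha\in(0,1)$ by $J\alpha=q(1-\alpha)\big(1+\frac{J-1}{S'}\big)$. Set $p=\frac{1-\alpha}{S'}$, $\mu=\lambda q$ and $\eta=\frac1{\mu J}$.
> 3. From $(y_0,v_0)=(a,v)$, take $J$ steps (2), producing $(y_j,v_j)_{j=1}^J$. Each step draws $S$ fresh samples and uses $g=\hat g+\frac1S\sum_z\big(\nabla f(x;z)-\nabla f(a;z)\big)$.
> 4. Return $a_{\rm new}=\dfrac{y_J+(\alpha+p)\sum_{j=1}^{J-1}y_j}{1+(J-1)(\alpha+p)}$ and $v_{\rm new}=\dfrac{v_J}2+\dfrac1{2J}\sum_{j=1}^Jv_j$.

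**Theorem 5.1 (Convergence of APD).** *If $L<\infty$ and (1) holds, then APD with the parameters of Appendix B satisfies*
$$\mathbb EF(\hat w)-F_\star\lesssim \frac{GB}{\sqrt{RHT}}+\frac{LB^2}{D^2}+A_3 .$$

**Sampled Envelope Descent (SED).** For larger $L$, a natural plan is to approximate a proximal step on $F$, with parameter $\lambda$, in every round. Local sampling leaves an error of order $G^2/(\lambda H)$, and acceleration accumulates it $T$ times. The resulting bound $\lambda B^2/T^2+TG^2/(\lambda H)$ is never better than $A_1$.

SED instead solves the proximal problem of a smaller sample $Z=(z_1,\dots,z_n)$ almost exactly. Define
$$
\Psi_{Z,x}(w)=\frac1n\sum_{i=1}^nf(w;z_i)+\frac\lambda2\|w-x\|^2,\qquad \Phi(x)=\mathbb E_Z\min_{w\in W}\Psi_{Z,x}(w),
\tag{3}
$$
and let $P_Z(x)$ be the minimizer. The sampling error $G^2/(\lambda n)$ is larger than before. However, the expected update is now the gradient of the fixed convex function $\Phi$, so this error is paid only once. A multilevel estimator keeps the statistical term at its optimal order, up to logarithms.

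> **Algorithm 2: SED**
>
> Run accelerated SGD on $\Phi$ over $W$. To estimate $\nabla\Phi(x)$, each replica does the following, with $M=\lfloor\log_2(JS)\rfloor$.
>
> 1. Create $2^M$ independent copies of problem (3), each with its own sample $Z$ and with $X_0=x$.
> 2. For $j=1,\dots,M$: in the first $2^{M-j}$ copies, compute an approximation $X_j$ of $P_Z(x)$ using $O(2^j)$ queries. Let $Y_j$ be the average of $X_j-X_{j-1}$ over these copies.
> 3. In the first copy, compute a high-accuracy approximation $X_{M+1}$, and let $Y_{M+1}=X_{M+1}-X_M$.
> 4. Report $-\lambda\sum_{j=1}^{M+1}Y_j$. The reports are averaged over the replicas.
>
> At the last iterate $y$, output a high-accuracy approximation of $P_Z(y)$ for a fresh $Z$.

**Theorem 5.2 (Convergence of SED).** *If $L<\infty$ and $A_2\le A_3$, then SED with the parameters of Appendix C satisfies*
$$\mathbb EF(\hat w)-F_\star\lesssim \Big(\frac{GB}{\sqrt{RHT}}+\frac{LB^2}{D^2}+A_2\Big)\log^2(2HT).$$

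Both methods send $O(1)$ vectors per replica and round.

## 6 Scaling Limits of Pipelined Local Training

**Theorem 6.1 (Cost of synchronization).** *For every integer $1\le m\le H$ and every $R$,*
$$\varepsilon_{\rm grad}\gtrsim\min\big\{A_1,\ \sqrt m\,A_0,\ A_3/m\big\}.$$
*For $m=1$ the same bound holds for $\varepsilon_{\rm prox}$. Both bounds hold on finite sums, even if the algorithm chooses which component to query.*

The proof is in Appendix D. The hard instance has $T+1$ blocks of about $4H$ hidden directions each. A query uncovers at most one direction of the current block, and the next block stays invisible until a quarter of the current one is known. So no replica can pass two blocks in a round.

Each sample loss controls $m$ directions per block. Increasing $m$ reduces the gradient noise left behind by completed blocks, which eases the Lipschitz constraint. It also requires more curvature to keep those $m$ directions apart. Balancing the two effects gives $A_2$.

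**Which effect dominates?** Let $K=HT$ be the number of microbatches per replica.

**Corollary 6.2 (Exchange rate).** *If (1) holds and $LB\max\{S,\sqrt H\}\le GK$, then*
$$
\varepsilon_{\rm grad}\asymp\varepsilon_{\rm prox}\asymp\frac{GB}{\sqrt{RK}}+\frac{LB^2\,(S^2+H)}{K^2}.
$$

*Proof.* The hypothesis gives $LB^2/D^2\le GB/D\le GB/\sqrt D$ and $A_3\le A_0\le A_1$. Hence also $A_3\le A_2$. Apply Theorem 4.1. ∎

In this regime, pipeline depth is free up to $S\asymp\sqrt H$. If $G\asymp LB$, linear speedup in $R$ is possible exactly when $S^2+H\lesssim K^{3/2}/\sqrt R$. For the arbitrary oracles of Woodworth et al. (2021), the corresponding smooth term is $LB^2H^2/K^2$, which is larger by a factor of $H$.

## 7 Conclusion

We determined the minimax cost of pipeline staleness and infrequent synchronization for convex losses with reusable samples. The synchronization cost has three regimes under a gradient oracle and two under a proximal oracle.

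The rates are worst-case over the dimension, and the model does not charge for memory. Our lower bounds also hold when each sample may be used only once, but we do not match them in that setting. We also leave open the logarithm in Theorem 5.2, the range of $T$ excluded by (1), and nonconvex losses.

## Appendix A: Notation and Standard Facts

| Symbol | Meaning |
|---|---|
| $R,\ S$ | Replicas; pipeline stages per replica |
| $H,\ T$ | Queries per replica and round; rounds |
| $G,\ L,\ B$ | Lipschitz constant; smoothness; radius of $W$ |
| $J,\ D$ | Waves per round; $HT/S$ |
| $\Phi,\ P_Z$ | Expected envelope and sample proximal point, from (3) |

For a convex $\varphi$ and $\rho>0$, let $\varphi^\rho(w)=\min_v\{\varphi(v)+\|v-w\|^2/(2\rho)\}$, with minimizer $\operatorname{prox}_{\rho\varphi}(w)$. We use the following facts (Beck, 2017).

- The envelope $\varphi^\rho$ is convex and $1/\rho$-smooth, with gradient $(w-\operatorname{prox}_{\rho\varphi}(w))/\rho$.
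- If $\varphi$ is $\Lambda$-Lipschitz, then so is $\varphi^\rho$, and $\varphi-\rho\Lambda^2/2\le\varphi^\rho\le\varphi$.
- For $\gamma>0$,
$$\operatorname{prox}_{\gamma\varphi^\rho}(w)=w+\tfrac{\gamma}{\gamma+\rho}\big(\operatorname{prox}_{(\gamma+\rho)\varphi}(w)-w\big).\tag{4}$$

We also use that a convex $L$-smooth $f$ satisfies
$$\|\nabla f(a)-\nabla f(x)\|^2\le2L\,V_f(a,x),\qquad V_f(a,x):=f(a)-f(x)-\langle\nabla f(x),a-x\rangle.\tag{5}$$

## Appendix B: Convergence of APD

The three lemmas below use only convexity and smoothness, so we can later apply them to other objectives. Let $u$ minimize $F$ over $W$, and write $\Delta(w)=F(w)-F(u)$.

**Lemma B.1 (One step).** *In (2), let $\alpha>0$, $p,\mu\ge0$, $\alpha+p\le1$ and $\alpha\eta L\le\frac12$. If $g=\nabla F(x)+\zeta+e$, then*
$$
\begin{aligned}
\Delta(y^+)\le{}&(1-\alpha-p)\Delta(y)+p\Delta(a)-pV_F(a,x)\\
&+\alpha\Big[\frac{\|v-u\|^2-\|v^+-u\|^2}{2\eta}+\eta\|\zeta\|^2-\langle\zeta,v-u\rangle-\langle e,v^+-u\rangle\Big]\\
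&+\frac{\alpha\mu}2\Big[\|v_0-u\|^2-\|v^+-u\|^2-\|v^+-v_0\|^2\Big].
\end{aligned}
$$

*Proof.* Let $l$ be the linearization of $F$ at $x$. By smoothness,
$$F(y^+)\le(1-\alpha-p)l(y)+p\,l(a)+\alpha l(u)+\alpha\langle\nabla F(x),v^+-u\rangle+\tfrac{\alpha}{4\eta}\|v^+-v\|^2 .$$
Here $l\le F$ and $l(a)=F(a)-V_F(a,x)$. Optimality of $v^+$ gives
$$
\langle g,v^+-u\rangle\le\frac{\|v-u\|^2-\|v^+-u\|^2-\|v^+-v\|^2}{2\eta}+\frac\mu2\Big[\|v_0-u\|^2-\|v^+-u\|^2-\|v^+-v_0\|^2\Big].
$$
Combine these with $-\langle\zeta,v^+-v\rangle\le\eta\|\zeta\|^2+\|v^+-v\|^2/(4\eta)$. ∎

The next lemma is the guarantee of Lan (2012) with a bias term added.

**Lemma B.2 (Accelerated SGD).** *Start at $y_0=v_0\in W$. In step $j$ use $p=\mu=0$, $\alpha=2/(j+1)$ and $\eta=j\gamma$, where $\gamma\le1/(4L)$. Suppose that, given the past, each $g$ has variance at most $\sigma^2$ and bias of norm at most $b$. Then*
$$\mathbb E\Delta(y_k)\le\frac{\|v_0-u\|^2}{\gamma k^2}+\gamma\sigma^2k+2Bb.$$
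*With $v_0=0$ and $\gamma=\min\{\frac1{4L},\frac B{\sigma k^{3/2}}\}$, the right side is at most $4LB^2/k^2+2\sigma B/\sqrt k+2Bb$.*

*Proof.* In Lemma B.1, let $e$ be the bias and $\zeta$ the centered noise. Multiply step $j$ by $j(j+1)/2$, take expectations and sum. This gives
$$\frac{k(k+1)}2\,\mathbb E\Delta(y_k)\le\frac{\|v_0-u\|^2}{2\gamma}+\gamma\sigma^2\sum_{j\le k}j^2+2Bb\sum_{j\le k}j.$$
Dividing by $k(k+1)/2$ proves the claim. ∎

Running this method on one replica, with one minibatch of size $S$ per wave, gives
$$\mathbb EF(\hat w)-F_\star\lesssim LB^2/D^2+A_1.\tag{6}$$

**Lemma B.3 (One epoch).** *Let $J\ge1$ be any integer and $\lambda\ge4L/(J\min\{J,S\})$. Suppose $\hat g$ is unbiased with variance at most $s^2$. Then for every $q>0$,*
$$(1+q)\,\mathbb E\Delta(a_{\rm new})\le\Delta(a)+\lambda q^2\big(\|v-u\|^2-\mathbb E\|v_{\rm new}-u\|^2\big)+\frac{s^2}{2\lambda}.\tag{7}$$
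*After $k$ epochs with $q=3/1,\,3/2,\dots,3/k$, the final anchor satisfies*
$$\mathbb E\Delta(a_{\rm final})\le\frac{\Delta(a)+9\lambda\|v-u\|^2}{k^2}+\frac{ks^2}{2\lambda}.\tag{8}$$

*Proof.* Since $1+(J-1)/S'\le2J/S'$, the parameters satisfy
$$\alpha\eta L\le(1-\alpha)\frac{2L}{\lambda JS'}\le\frac{1-\alpha}2.$$
Apply Lemma B.1 with $e=\hat g-\nabla F(a)$. The remaining noise $\zeta$ has conditional mean zero. By (5), conditionally on the past,
$$\alpha\eta\,\mathbb E\|\zeta\|^2\le\frac{2\alpha\eta L}{S}V_F(a,x)\le pV_F(a,x).$$
Also,
$$-\langle e,v_j-u\rangle-\frac\mu2\|v_j-v_0\|^2\le\frac{\|e\|^2}{2\mu}-\langle e,v_0-u\rangle,$$
and the last inner product has mean zero.

Write $d_j=\mathbb E\|v_j-u\|^2$. Summing over the $J$ steps and using $1/\eta=\mu J$,
$$
\mathbb E\Big[\Delta(y_J)+(\alpha+p)\sum_{j=1}^{J-1}\Delta(y_j)\Big]\le\big(1-\alpha+(J-1)p\big)\Delta(a)+J\alpha\mu\Big[d_0-\frac{d_J}2-\frac1{2J}\sum_{j=1}^Jd_j\Big]+\frac{J\alpha s^2}{2\mu}.
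$$
The coefficient of $\Delta(a)$ equals $J\alpha/q$, and the weights on the left sum to $(1+q)J\alpha/q$. Divide by $J\alpha/q$ and use convexity of $\Delta$ and of $\|\cdot-u\|^2$. This proves (7).

For (8), multiply (7) for the $i$-th epoch by $i^2$. Since $i^2(1+3/i)\ge(i+1)^2$, the inequalities telescope. ∎

**Proof of Theorem 5.1.** Each $\hat g$ averages $RH$ fresh gradients, so we may take $s=G/\sqrt{RH}$. Each inner step takes two waves, so an epoch takes three rounds. Set
$$\lambda=\frac{4L}{J\min\{J,S\}}+\frac{sT^{3/2}}B.$$

*Initialization.* Spend one round on an estimate $\hat g$ of $\nabla F(0)$, and let $a=v$ minimize $\langle\hat g,\cdot\rangle$ over $W$. By smoothness and convexity,
$$\mathbb E\Delta(a)\le LB^2/2+2sB\le36H^2\lambda B^2.$$

*Warm-up.* Suppose $\mathbb E\Delta(a)\le c\lambda B^2$ with $c\ge1$. Since $s\le\lambda B$, inequality (7) with $q=\sqrt c$ gives
$$\mathbb E\Delta(a_{\rm new})\le\frac{c+4c+1/2}{\sqrt c}\,\lambda B^2\le6\sqrt c\,\lambda B^2.$$
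After $i$ such epochs we may therefore take $c=36H^{2^{1-i}}$. After $k_0=\lceil\log_2\log_2(4H)\rceil$ epochs, $c\le144$. By (1), these two phases use $1+3k_0\le T/2$ rounds.

*Main phase.* Run $k=\lfloor T/6\rfloor\ge T/12$ further epochs as in (8), and output the last anchor. Its expected error is
$$\lesssim\frac{\lambda B^2}{T^2}+\frac{Ts^2}\lambda\lesssim\frac{LB^2}{T^2}\Big(\frac1{J^2}+\frac1{JS}\Big)+\frac{sB}{\sqrt T}.$$
The claim follows from $JS\ge H/3$. ∎

## Appendix C: Convergence of SED

Set
$$
\lambda_\star=\frac{A_2T^2}{B^2},\quad \lambda=\max\Big\{\lambda_\star,\frac L{J^2}\Big\},\quad \kappa=1+\frac L\lambda,\quad n=\min\Big\{JS,\Big\lfloor\frac{2J^2S^2}\kappa\Big\rfloor\Big\},\quad \ell=\lceil\log_2(2HT)\rceil .
$$
Then $\kappa\le2J^2$ and $1\le n\le H$. The objective $\Psi_{Z,x}$ is $\lambda$-strongly convex and is an average of $n$ convex $\lambda\kappa$-smooth functions. The hypothesis $A_2\le A_3$ gives $\lambda_\star\le L/H$ and $A_0\le A_2$.

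**Lemma C.1 (The surrogate).** *The function $\Phi$ is convex and $\lambda$-smooth, with $\nabla\Phi(x)=\lambda(x-\mathbb EP_Z(x))$ and $\min_W\Phi\le F_\star$. Moreover,*
$$\mathbb EF(P_Z(x))\le\Phi(x)+\frac{2G^2}{\lambda n},\qquad\frac{G^2}{\lambda n}\lesssim A_2.$$

*Proof.* The function $\Phi$ is an expectation of Moreau envelopes, and $\Phi\le F$ on $W$. This gives the first sentence.

Replacing one sample of $Z$ changes $\Psi_{Z,x}$ by a $(2G/n)$-Lipschitz function. It therefore moves $P_Z(x)$ by at most $2G/(\lambda n)$. Exchanging $z_i$ with an independent sample gives
$$\mathbb EF(P_Z(x))\le\mathbb Ef(P_Z(x);z_i)+2G^2/(\lambda n).$$
The average over $i$ of the first term on the right is at most $\Phi(x)$.

Finally, $1/n\lesssim1/H+L/(\lambda H^2)\lesssim L/(\lambda_\star H^2)$. Hence $G^2/(\lambda n)\lesssim G^2L/(\lambda_\star^2H^2)=A_2$. ∎

**Lemma C.2 (Local solves).** *For $x\in W$, a replica can perform steps 1–3 of Algorithm 2 in $O(\ell)$ rounds so that*
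$$\mathbb E\|X_j-P_Z(x)\|^2\le\frac{16G^2}{\lambda^22^j}\quad(0\le j\le M),\qquad\mathbb E\|X_{M+1}-P_Z(x)\|^2\le\frac{G^2}{(\lambda HT)^2}.$$

*Proof.* Creating a copy only reserves $n$ unused indices, so it costs no queries. Condition on $Z$. All stochastic gradients below use uniformly random elements of $Z$. The optimality condition gives $\|P_Z(x)-x\|\le G/\lambda$, which covers $j=0$.

*Stages with $2^j\le J$.* Run $2^j$ steps of projected SGD on $W\cap\{w:\|w-x\|\le G/\lambda\}$. On this set the stochastic gradients of $\Psi_{Z,x}$ have norm at most $2G$. For a $\lambda$-strongly convex objective with stochastic gradients of second moment at most $G_0^2$, stepsizes $1/(\lambda i)$ give expected squared distance at most $4G_0^2/(\lambda^2k)$ to the minimizer at iterate $k$ (Rakhlin et al., 2012, Lemma 1). This is the required bound. The stage takes $\lceil2^{M-j}/S\rceil2^j\le2J$ waves.

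*Stages with $J<2^j\le2^M$.* Start from $X_{j-1}$ and apply Lemma B.2 with $k=8J$, batch size $\lceil2^j/J\rceil$ and $\gamma=1/(8\lambda J^2)\le1/(4\lambda\kappa)$. Strong convexity gives
$$\mathbb E\|X_j-P_Z(x)\|^2\le\frac14\,\mathbb E\|X_{j-1}-P_Z(x)\|^2+\frac{2G^2}{\lambda^22^j},$$
and the bound follows by induction. One step of all $2^{M-j}$ copies uses at most $2S$ queries, so the stage takes at most $16J$ waves.

*The last stage.* Apply Algorithm 1 to $\Psi_{Z,x}$ with exact anchor gradients, length $J'=\lceil n/S\rceil\le J$, and parameter $\lambda'=4\lambda\kappa/(J'\min\{J',S\})$. Start with $v=a$. By (8) and strong convexity, $k'=\lceil\sqrt{2+36\lambda'/\lambda}\,\rceil$ epochs halve the expected gap. The number of waves they use is
$$3J'k'\lesssim J'+\sqrt{\kappa\max\{1,J'/S\}}\lesssim J,$$
because $\kappa\le2J^2$ and $n\kappa\le2J^2S^2$. The gap at $x$ is at most $G^2/(2\lambda)$. After $2\ell$ halvings starting from $x$, the expected squared distance is at most $G^2/(\lambda^24^\ell)$.

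In total we use $O(\ell J)$ waves, that is, $O(\ell)$ rounds. ∎

**Proof of Theorem 5.2.** The expectations of the $Y_j$ telescope, so each report has mean $\lambda(x-\mathbb EX_{M+1})$. As an estimate of $\nabla\Phi(x)$, its bias is at most $G/(HT)$.

By Lemma C.2 and independence of the copies, each $Y_j$ has variance $\lesssim G^2/(\lambda^22^M)\lesssim G^2/(\lambda^2H)$. The triangle inequality in $L^2$ and independence of the replicas then bound the variance of the averaged report by $O(\ell^2G^2/(RH))$.

Choose $C$ so that one estimate takes at most $C\ell$ rounds. If $T<2C\ell$, use (6) instead, which suffices because $A_1=\sqrt TA_0\lesssim\sqrt\ell A_2$. Otherwise apply Lemma B.2 to $\Phi$ for $k=\lfloor T/(C\ell)\rfloor-1\gtrsim T/\ell$ steps. This gives
$$\mathbb E\Phi(y_k)-F_\star\lesssim\frac{\ell^2\lambda B^2}{T^2}+\frac{\ell^{3/2}GB}{\sqrt{RHT}}+\frac{GB}{HT}.$$
The remaining rounds suffice for the final solve. By Lemmas C.1 and C.2,
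$$\mathbb EF(\hat w)\le\mathbb E\Phi(y_k)+\frac{2G^2}{\lambda n}+\frac{G^2}{\lambda HT}\le\mathbb E\Phi(y_k)+O(A_2).$$
To finish, note that $\lambda B^2/T^2\lesssim A_2+LB^2/D^2$ and $GB/(HT)\le A_0\le A_2$. ∎

## Appendix D: Lower Bounds

By rescaling, we take $B=1$.

### D.1 The hard instance

Fix positive integers $N,n,m$, and let $Q=nm$. Split $\{1,\dots,Q\}$ into consecutive groups $I_1,\dots,I_n$ of size $m$. Let $k(j)\in\{1,\dots,m\}$ be the position of $j$ in its group. Set
$$\theta=\frac1{\sqrt{NQ}},\qquad\delta=\frac\theta{16Nm},\qquad\rho=\frac\delta2,\qquad\tau=\frac\delta{4N},\qquad\Lambda^2=\frac Nm+3.$$

Take orthonormal vectors $u_{ij}$ for $i\le N$ and $j\le Q$, and write $w_{ij}=\langle u_{ij},w\rangle$. *Block* $i$ consists of the pairs $(i,j)$. Let $\bar w_i$ be the mean of $w_{ij}$ over all $j$, and let $\bar w_{i,z}$ be the mean over $j\in I_z$. Define
$$\pi_i(w)=\frac1{2\sqrt Q}\Big(\sum_{j=1}^Q(w_{ij}-\tau)_+^2\Big)^{1/2}.$$
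Since $\bar w_i\le\tau+\frac1Q\sum_j(w_{ij}-\tau)_+$, the Cauchy–Schwarz inequality gives
$$\#\{j:w_{ij}>\tau\}\le Q/4\quad\Longrightarrow\quad\bar w_i\le\pi_i(w)+\tau.\tag{9}$$

For $j\in I_z$, define the convex functions
$$
h_{ij}(w)=\sum_{l<i}(\bar w_l-\bar w_{l,z})-w_{ij}+\pi_i(w)-\big(2m(i-1)+k(j)\big)\delta,\qquad\varphi_z=\max_{i\le N,\ j\in I_z}h_{ij}.
$$
Each summand with $l<i$ is $m^{-1/2}$-Lipschitz, and the remaining part is $\frac32$-Lipschitz. These parts act on orthogonal blocks, so $\varphi_z$ is $\Lambda$-Lipschitz.

Let $z$ be uniform on $\{1,\dots,n\}$, and put
$$f(w;z)=\nu\,\varphi_z^\rho(w),\qquad\nu=\min\{G/\Lambda,\ L\rho\}.$$
These losses satisfy Assumption 3.1.

**Lemma D.1 (Objective gap).** *If $\#\{j:w_{Nj}>\tau\}\le Q/4$, then $F(w)-F_\star\ge\nu\theta/4$.*

*Proof.* At the unit vector $\theta\sum_{i,j}u_{ij}$, every $h_{ij}$ is at most $-\theta+\theta/2$. Hence $F_\star\le-\nu\theta/2$.

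At $w$, bound $\varphi_z$ below by the mean of $h_{Nj}$ over $j\in I_z$, and then average over $z$. The terms $\bar w_l-\bar w_{l,z}$ average to zero, so (9) gives
$$\mathbb E_z\varphi_z(w)\ge-\bar w_N+\pi_N(w)-2Nm\delta\ge-\tau-\theta/8.$$
Smoothing lowers this by at most $\rho\Lambda^2/2\le N\delta\le\theta/16$. Since $\tau\le\theta/64$, we obtain $F(w)\ge-\nu\theta/4$. ∎

### D.2 What a query reveals

Call a set $E$ of pairs *admissible at level $i$* if it consists of all blocks before $i$ and at most $Q/4-1$ pairs of block $i$. Given $z$, let $j^*$ be the first element of $I_z$ with $(i,j^*)\notin E$, and put $E^+=E\cup\{(i,j^*)\}$. If there is no such element, put $E^+=E$.

**Lemma D.2 (One direction per query).** *Let $E$ be admissible at level $i$, and suppose $|w_{lj}|\le\tau$ for all $(l,j)\notin E$. Then the gradient oracle's answer at $(w,z)$ is given by a rule that uses only the query and the vectors indexed by $E^+$. If $m=1$, the same holds for the proximal oracle.*

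*Proof.* Let $\psi$ be the maximum of those $h_{lj}$ with $j\in I_z$ and $(l,j)\in E^+$, where the sum defining $\pi_i$ is restricted to $E^+$. Then $\psi$ is convex, $\psi\le\varphi_z$, and $\psi$ involves only the vectors indexed by $E^+$.

Let $v=\operatorname{prox}_{\rho\psi}(w)$. It suffices to show that $\varphi_z(v)=\psi(v)$. Indeed, then $v=\operatorname{prox}_{\rho\varphi_z}(w)$, and the envelopes of $\psi$ and $\varphi_z$ have the same value and gradient at $w$.

The vector $v-w$ lies in the span of the vectors indexed by $E^+$, so $|v_{lj}|\le\tau$ outside $E^+$. Therefore restricting $\pi_i$ does not change its value at $v$, we have $\pi_l(v)=0$ for $l>i$, and (9) applies to block $i$ of $v$. It remains to bound the omitted functions.

*Case 1: $j\in I_z$ and $(i,j)\notin E^+$.* Every subgradient of $\psi$ has component at least $-1$ along $u_{ij^*}$, so $v_{ij^*}\le\tau+\rho$. Since $k(j)>k(j^*)$,
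$$h_{ij}(v)-h_{ij^*}(v)\le2\tau+\rho-\delta\le0.$$
Thus $h_{ij}(v)\le\psi(v)$ for all $j\in I_z$.

*Case 2: $j\in I_z$ and $l>i$.* Compare with the mean over group $I_z$ in block $i$. The blocks before $i$ and the term $\bar v_{i,z}$ cancel, leaving
$$h_{lj}(v)-\frac1m\sum_{j'\in I_z}h_{ij'}(v)\le\bar v_i-\pi_i(v)+2N\tau-m\delta\le(2N+1)\tau-\delta\le0.$$

Hence $\varphi_z(v)=\psi(v)$.

If $m=1$, Case 1 does not occur. The argument then works with any positive parameter in place of $\rho$, and (4) determines the proximal answer. ∎

### D.3 Randomized algorithms

Call each query slot, and also the output, a *node*. Write $b'\prec b$ if node $b$ may use the answer at $b'$. This relation is transitive.

Assign to each node a level $i(b)\in\{1,\dots,N\}$, nondecreasing along $\prec$, with the output at level $N$. Define recursively
$$E_b=\{(l,j):l<i(b)\}\ \cup\bigcup_{b'\prec b}E_{b'}^+,$$
where $E_{b'}^+$ is formed using the component queried at $b'$. Call the assignment *valid* if every $E_b$ is admissible at level $i(b)$, whichever components are queried.

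**Lemma D.3 (Lower bound from a valid assignment).** *If a valid assignment exists, then*
$$\varepsilon_{\rm grad}\gtrsim\min\Big\{\frac G{\sqrt{Nnm}},\ \frac G{N\sqrt n},\ \frac L{N^2nm^2}\Big\}.$$
*If $m=1$, the same bound holds for $\varepsilon_{\rm prox}$.*

*Proof.* Split $\mathbb R^d$ into $NQ$ coordinate subspaces of dimension $d_0$. Draw each $u_{ij}$ independently and uniformly from the unit sphere of its own subspace. Condition on the algorithm's randomness and on the data sequence, which we may reveal to the algorithm.

Consider the *ideal run*, in which every query is answered by the rule of Lemma D.2, whether or not the bounds $|w_{lj}|\le\tau$ hold. Fix a node $b$, and simulate its predecessors in an order compatible with $\prec$. This inspects only vectors indexed by $E_b$, and the choice of the next vector to inspect depends only on those already inspected.

Conditionally on this simulation, the point $w$ chosen at $b$ is fixed, while the vectors outside $E_b$ remain uniform on their spheres. Since $\|w\|\le1$, Chebyshev's inequality bounds the probability that $|w_{lj}|>\tau$ by $1/(d_0\tau^2)$ for each $(l,j)\notin E_b$.

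Take $d_0\ge2(RHT+1)NQ/\tau^2$. With probability at least $1/2$, none of these events occurs at any node. In that case, Lemma D.2 and induction along $\prec$ show that the real run equals the ideal run, and Lemma D.1 applies to the output.

The error is always nonnegative, so its expectation is at least $\nu\theta/8$. The same bound therefore holds for some fixed choice of the $u_{ij}$. Finally,
$$\nu\theta=\min\Big\{\frac G{\sqrt{N^2n+3Nnm}},\ \frac L{32N^2nm^2}\Big\},$$
which proves the claim. ∎

**Proof of Theorem 6.1.** Take $N=T+1$ and $n=\lceil4H/m\rceil$, so that $4H\le Q\le5H$. Give level $t$ to every query in round $t$. A query sees at most $H-1$ other queries of its own round, and each of them adds at most one pair to block $t$. The output sees no pair of block $N$. So the assignment is valid. The three terms of Lemma D.3 are of order $A_1$, $\sqrt mA_0$ and $A_3/m$. ∎

## Appendix E: Proof of Theorem 4.1

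### E.1 Lower bounds

It suffices to prove a lower bound for each summand. The statistical and pipeline terms are due to Woodworth et al. (2018), and we rederive them for completeness.

*Statistical term.* In dimension one, let $f(w;z)=Gzw$, where $z\in\{-1,1\}$ has mean $\pm\chi$ and $\chi=1/(4\sqrt{RHT})$. The algorithm observes at most $RHT$ independent signs. By Pinsker's inequality, the two output distributions are within total variation distance $1/2$. The two errors are $\chi G(B\pm\hat w)$, which are nonnegative and sum to $2\chi GB$. So one of the two instances has expected error at least $\chi GB/2$.

*Pipeline term.* Give query $h$ of round $t$ the depth $(t-1)\lceil H/S\rceil+\lceil h/S\rceil$. Depth increases strictly along $\prec$ and is at most $D'=T\lceil H/S\rceil\le2D$. We apply Lemma D.3 twice.

- For the proximal oracle, take $(N,n,m)=(D'+1,4,1)$ and let each query's level be its depth. No node sees a pair of its own block, so the assignment is valid. The bound is of order $\min\{GB/D,\ LB^2/D^2\}$.
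- For the gradient oracle, take $(N,n,m)=(1,1,4(D'+1))$. By induction on depth, $E_b^+$ is an initial segment of the single block, of length at most the depth of $b$. So the assignment is valid. The bound is of order $\min\{GB/\sqrt D,\ LB^2/D^2\}$.

*Synchronization term.* For the proximal oracle, use Theorem 6.1 with $m=1$, together with $A_0\le A_1$.

For the gradient oracle, let $\varepsilon=\min\{A_1,A_2,A_3\}$. If $A_3/\varepsilon>H$, then $\varepsilon\le\min\{A_1,A_3/H\}$, which is at most the pipeline term because $D\le HT$. Otherwise $m=\lfloor A_3/\varepsilon\rfloor$ lies in $[1,H]$ and satisfies
$$\frac{A_3}m\ge\varepsilon,\qquad mA_0^2\ge\frac{A_0^2A_3}{2\varepsilon}=\frac{A_2^3}{2\varepsilon}\ge\frac{\varepsilon^2}2.$$
Theorem 6.1 then gives $\varepsilon_{\rm grad}\gtrsim\varepsilon$.

### E.2 Upper bounds

*Gradient oracle.* If $GB/\sqrt D\le LB^2/D^2$, run averaged projected SGD with one step per wave. Its error is $O(GB/\sqrt{JT})=O(GB/\sqrt D)$. Otherwise $L<\infty$. Use (6) if $A_1$ attains $\min\{A_1,A_2,A_3\}$, use Theorem 5.1 if $A_3$ does, and use Theorem 5.2 in the remaining case.

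*Proximal oracle.* Let $\omega=\max\{1/D,\ 1/(\sqrt HT)\}$. The last two summands of $r_{\rm prox}$ add up to at least $\min\{GB\omega,\ LB^2\omega^2\}$.

If $LB^2\omega^2$ is the smaller quantity, apply Theorem 5.1 directly. Otherwise apply it to the envelopes $f(\cdot;z)^\rho$ with $\rho=B\omega/G$. These are convex, $G$-Lipschitz and $1/\rho$-smooth, and each of their gradients costs one proximal query. The resulting error for $F$ is
$$\lesssim\frac{GB}{\sqrt{RHT}}+\frac{B^2\omega^2}\rho+\rho G^2=\frac{GB}{\sqrt{RHT}}+2GB\omega\lesssim r_{\rm prox}.$$
This completes the proof. ∎
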